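# Optimal families of SDP relaxations for quadratic programs with nonbipartite graph structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratically constrained quadratic program (QCQP) with nonnegative off-diagonal data has an exact semidefinite (SDP) relaxation if its sparsity graph is bipartite. We determine how many convex relaxations are needed when it is not. To every sign pattern we attach a polynomial $Z$ that counts, by rank, the minimal edge sets meeting all odd cycles. The least number of convex relaxations that guarantees accuracy $\varepsilon<1/20$ lies between $Z(1/(18\sqrt\varepsilon))$ and $Z(5/\sqrt\varepsilon)$, and SDP relaxations with linear cuts attain the upper bound. The degree $\rho$ of $Z$ also governs arbitrary algorithms. Under standard complexity hypotheses, a recursively enumerable class of patterns has a fully polynomial approximation scheme if and only if $\rho$ is bounded on it, and the exponent $\rho/2$ of $1/\varepsilon$ cannot be lowered. We also extend the dual edge test of Azuma, Fukuda, Kim and Yamashita to nonbipartite graphs, and show that one triangle makes the unmodified test vacuous.

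**Key words.** Quadratically constrained quadratic programs, semidefinite relaxations, signed graphs, odd cycles, approximation schemes, complexity dichotomy.

**AMS Classification.** 90C20, 90C22, 90C26, 90C60.

## 1 Introduction

This paper concerns the QCQP
$$
\min\ x^TQ^0x\quad\text{s.t.}\quad x^TQ^px\le b_p,\quad p\in[m],\tag{P}
$$
where $[m]=\{1,\dots,m\}$ and the $Q^p$ lie in the space $\mathbb S^n$ of real symmetric matrices. Its SDP relaxation and the dual of that relaxation are
$$
\min\{Q^0\bullet X:\ Q^p\bullet X\le b_p\ (p\in[m]),\ X\succeq O\},
$$
$$
\max\Big\{-b^Ty:\ S(y):=Q^0+\sum_{p}y_pQ^p\succeq O,\ y\ge0\Big\}.
$$
The relaxation is *exact* if it has an optimal solution of rank at most one. The *aggregated sparsity graph* joins $i\ne j$ when some $Q^p_{ij}$ is nonzero.

Kim and Kojima [13] proved exactness for nonpositive off-diagonal data. Sojoudi and Lavaei [18] extended this to a sign condition on cycles, which for nonnegative data says that the graph is bipartite. Azuma, Fukuda, Kim and Yamashita [1, 2] replaced the signs of the data by a test on the signs of $S(y)$, first on forests and then on bipartite graphs. They also converted the problems of [18] into bipartite ones. Recently, Kojima, Kim and Arima [14] showed how to assemble exact subproblems into larger exact problems.

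These results describe when one relaxation is enough. The conversion in [2] suggests a further question, which we have not found in the literature.

> If a QCQP cannot be converted into one bipartite problem, how many bipartite problems does it take, and can any other method do better?

The closest quantitative results use other parameters. Vavasis [19] approximates a linearly constrained quadratic program with a grid of order $1/\sqrt\varepsilon$ for each negative eigenvalue. Beach, Hildebrand and Huchette [3] give mixed-integer relaxations with $O(n\log(1/\varepsilon))$ binary variables. Bienstock and Muñoz [4] give an approximation scheme when the *intersection graph*, in which every constraint spans a clique, has bounded treewidth. Faenza, Muñoz and Pokutta [7] prove a converse, in the spirit of Grohe's dichotomy for constraint satisfaction [8]. None of these parameters uses the edge signs. Even for the exactly solvable problems of [2], there can be $n$ negative eigenvalues and the intersection graph can be complete.

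Our answer is expressed by the polynomial
$$
Z(t)=\sum_F t^{\operatorname{rk}F},\qquad \rho=\deg Z .
$$
Here $F$ ranges over the inclusion-minimal edge sets meeting all odd cycles, and $\operatorname{rk}F$ is the size of a spanning forest of $F$. For nonnegative data, these sets are the complements of the maximal bipartite subgraphs. The contributions are as follows.

- For every sign pattern, the least number of convex relaxations giving accuracy $\varepsilon$ is $Z(\Theta(1/\sqrt\varepsilon))$, with absolute constants (Theorem 3.2).
- Problems with bounded $\rho$ have a fully polynomial approximation scheme, with any number of constraints (Theorem 3.6).
- Under standard hypotheses, this cannot be improved by any algorithm. Time polynomial in $\log(1/\varepsilon)$ requires $\rho=0$, time polynomial in $1/\varepsilon$ requires bounded $\rho$, and the best exponent is $\rho/2$ (Theorem 4.1).
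- The same relaxations work for sign-indefinite data that pass a modified form of the test of [2] (Theorem 5.2). Some modification is necessary (Proposition 5.3).

The following example shows that the cost is not measured by the distance to a bipartite graph.

**Example 1.1.** Consider nonnegative off-diagonal data on two graphs. The graph $G_1$ is $K_{2,k}$ with a triangle attached at one vertex. The graph $G_2$ is $K_{2,k}$ with an edge added between the two vertices of its first side. Both have treewidth two, and both become bipartite when one edge is deleted. For fixed $k$, however, $G_1$ needs $\Theta(\varepsilon^{-1/2})$ relaxations and $G_2$ needs $\Theta(\varepsilon^{-k/2})$. The second exponent equals that of the complete graph on the same vertices.

Section 2 introduces sign patterns and the polynomial $Z$. Section 3 counts relaxations, and Section 4 treats arbitrary algorithms. Section 5 deals with sign-indefinite data. Sections 6 and 7 contain examples and concluding remarks.

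## 2 Preliminaries

We write $\|Q\|_1=\sum_{i,j}|Q_{ij}|$, and $Q[U]$ for the principal submatrix indexed by $U$. The unit vectors are $\mathbf e_i$. Following [4], a point $x$ is *$\varepsilon$-feasible* if $x^TQ^px\le b_p+\varepsilon\|Q^p\|_1$ for all $p\in[m]$.

### 2.1 Sign patterns and known exactness conditions

A *sign pattern* $\Sigma$ on $[n]$ is a set of edges $e=ij$, $i\neq j$, each with a sign $\sigma_e\in\{\pm1\}$. A pair of vertices may carry one edge of each sign. A matrix $Q$ *conforms* to $\Sigma$ if, for every nonzero off-diagonal entry $Q_{ij}$, the pattern has an edge $ij$ with the sign of $Q_{ij}$. Diagonal entries are unrestricted. Every QCQP has a smallest pattern to which all its matrices conform, and its sign-indefinite entries give parallel edges.

A cycle is *odd* if it has an odd number of positive edges. In particular, two parallel edges form an odd cycle. A pattern is *balanced* if it has no odd cycle. If all edges are positive, balanced means bipartite.

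For balanced patterns, the SDP relaxation is exact whenever it has an optimal solution [18, Theorem 2]. The main theorem of [2] allows sign-indefinite data.

**Theorem 2.1** ([2]). *Suppose that the SDP relaxation and its dual have optimal solutions, and that the primal feasible set or the dual optimal set is bounded. Suppose that the aggregated sparsity graph is connected and bipartite, and that*
$$
S(y)_{ij}>0\quad\text{for every edge }ij\text{ and every dual feasible }y.\tag{1}
$$
*Then the relaxation is exact.*

We call (1) the *edge test*.

### 2.2 Minimal frustrated sets

A vector $s\in\{\pm1\}^n$ *satisfies* the edge $e=ij$ if $\sigma_es_is_j=-1$, and *frustrates* it otherwise. Let $F(s)$ be the set of frustrated edges. We call $s$ *minimal* if no $F(s')$ is properly contained in $F(s)$. Put
$$
\mathcal F=\{F(s):s\text{ minimal}\},\qquad Z_\Sigma(t)=\sum_{F\in\mathcal F}t^{\operatorname{rk}F},\qquad\rho(\Sigma)=\max_{F\in\mathcal F}\operatorname{rk}F .
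$$
A set of edges can be satisfied simultaneously if and only if it contains no odd cycle [10]. Thus $\mathcal F$ consists of the minimal edge sets meeting all odd cycles, and $\rho=0$ exactly for balanced patterns.

**Lemma 2.2.**

(a) *A vector $s$ is minimal if and only if its satisfied edges connect each component of $\Sigma$. In that case every edge of $F(s)$ lies on an odd cycle.*

(b) *$|\mathcal F|\le n^{2\rho}$.*

(c) *One minimal vector can be found in polynomial time. The family $\mathcal F$, with a vector for each member, can be listed in time $|\mathcal F|\operatorname{poly}(n)$.*

*Proof.* (a) Let $K$ be a component of the graph of satisfied edges that is not a component of $\Sigma$. All edges leaving $K$ are frustrated. Negating $s$ on $K$ satisfies them and affects no other edge, so $s$ is not minimal.

Conversely, suppose the satisfied edges connect each component. If $F(s')\subseteq F(s)$, then $s'=\pm s$ on each component, so $F(s')=F(s)$. Finally, a frustrated edge and a satisfied path between its ends form a cycle with $\prod(-\sigma_e)=\prod(-\sigma_es_is_j)=-1$. This cycle is odd.

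(b) A spanning forest of $F(s)$ determines the products $s_is_j$ within each of its trees. Every edge of $F(s)$ has both ends in one tree, so the forest determines $F(s)$. There are at most $(|\Sigma|+1)^\rho\le n^{2\rho}$ such forests.

(c) Repeating the negation in (a) produces a minimal vector. For the listing we use the proximity search of Conte and Uno [5]. Components can be treated separately, so let $\Sigma$ be connected. There are then $2|\mathcal F|$ minimal vectors.

Given a minimal $s$ and a vertex $v$, negate $s_v$. Then, while the satisfied graph is disconnected, negate one of its components not containing $v$. Call the resulting minimal vector $s^v$.

Let $s^*$ be any minimal vector. Order the vertices so that every initial segment is connected by edges satisfied by $s^*$. After replacing $s^*$ by $-s^*$ if necessary, $s$ and $s^*$ agree at the first vertex. Let $v$ be the first vertex where they differ. Once $s_v$ is negated, the segment ending at $v$ lies in the satisfied component of $v$, so $s^v$ agrees with $s^*$ on that segment. Hence a graph search along the moves $s\mapsto s^v$ reaches $\pm s^*$. ∎

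## 3 The number of convex relaxations

### 3.1 Main result

We scale the variables to lie in $[-1,1]^n$. Call $X\in\mathbb S^n$ *$\varepsilon$-roundable* if there is $x\in[-1,1]^n$ with
$$
|x_i^2-X_{ii}|\le\varepsilon\quad(i\in[n]),\qquad\sigma_ex_ix_j\le\sigma_eX_{ij}+\varepsilon\quad(e=ij\in\Sigma).\tag{2}
$$
Condition (2) is equivalent to $x^TQx\le Q\bullet X+\varepsilon\|Q\|_1$ for all conforming $Q$. So $X$ is $\varepsilon$-roundable exactly when every conforming constraint system satisfied by $X$ has an $\varepsilon$-feasible point in the cube.

**Definition 3.1.** A family of convex subsets of $\mathbb S^n$ is *$\varepsilon$-exact* for $\Sigma$ if its union contains $xx^T$ for every $x\in[-1,1]^n$ and consists of $\varepsilon$-roundable matrices. Let $\kappa(\Sigma,\varepsilon)$ be the least size of such a family.

Suppose that (P) conforms to $\Sigma$ and its feasible set lies in the cube. Minimize $Q^0\bullet X$ subject to $Q^p\bullet X\le b_p$ over each member of the family. The smallest value is a lower bound for (P), and (2) turns each solution into an $\varepsilon$-feasible point at an extra cost of at most $\varepsilon\|Q^0\|_1$. The convex sets in the definition are arbitrary and need not be tractable.

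**Theorem 3.2.** *For every sign pattern $\Sigma$ and every $0<\varepsilon<1/20$,*
$$
Z_\Sigma\Big(\frac1{18\sqrt\varepsilon}\Big)\ \le\ \kappa(\Sigma,\varepsilon)\ \le\ Z_\Sigma\Big(\frac5{\sqrt\varepsilon}\Big).
$$
*In particular, $\kappa(\Sigma,\varepsilon)=\Theta(\varepsilon^{-\rho/2})$ for fixed $\Sigma$.*

The two bounds follow from Propositions 3.3 and 3.4.

### 3.2 Conversion to a family of balanced problems

Let $q=\lceil\sqrt{2/\varepsilon}\,\rceil$. For $F\in\mathcal F$, let $V_F$ be the set of vectors
$$
v\in\{(1/q)^2,(2/q)^2,\dots,1\}^n
$$
that take the value $1$ somewhere on each component of the graph $([n],F)$. For $v\in V_F$ and $e=ij\in F$, define the positive semidefinite matrix $H_{e,v}$ by
$$
H_{e,v}\bullet X=\frac12\Big(\frac{v_j}{v_i}X_{ii}+\frac{v_i}{v_j}X_{jj}\Big)-\sigma_eX_{ij}.
$$
Our relaxations are the sets
$$
C_{F,v}=\{X\succeq O:\ X_{ii}\le1\ (i\in[n]),\ \ H_{e,v}\bullet X\le\varepsilon\ (e\in F)\}.\tag{3}
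$$

Each set represents a conversion. If $Q_{ij}$ has sign $\sigma_e$, adding $2|Q_{ij}|H_{e,v}$ to $Q$ erases that entry and changes $Q\bullet X$ by at most $2|Q_{ij}|\varepsilon$ on $C_{F,v}$. Doing this for all $e\in F$ leaves the balanced pattern $\Sigma\setminus F$, which is bipartite for nonnegative data.

**Proposition 3.3.** *For $0<\varepsilon\le1$, the sets (3) form an $\varepsilon$-exact family with at most $Z_\Sigma(5/\sqrt\varepsilon)$ members.*

*Proof.* On a component $K$ of $([n],F)$ there are at most $|K|q^{|K|-1}\le(2q)^{|K|-1}$ choices for $v$. Thus $|V_F|\le(2q)^{\operatorname{rk}F}$. Since $2q\le5/\sqrt\varepsilon$, the bound on the size follows.

Let $X\in C_{F,v}$ with $F=F(s)$, and put
$$
x_i=s_i\sqrt{X_{ii}},\tag{4}
$$
which is the rounding of [13, 18]. For $e\notin F$, positive semidefiniteness gives $\sigma_ex_ix_j=-\sqrt{X_{ii}X_{jj}}\le\sigma_eX_{ij}$. For $e\in F$, the arithmetic–geometric mean inequality gives
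$$
\sigma_ex_ix_j=\sqrt{X_{ii}X_{jj}}\le H_{e,v}\bullet X+\sigma_eX_{ij}\le\sigma_eX_{ij}+\varepsilon .
$$
Hence $X$ is $\varepsilon$-roundable.

Now let $x\in[-1,1]^n$. Give its zero coordinates arbitrary signs, and choose $F\in\mathcal F$ with $F\subseteq F(\operatorname{sign}x)$. Then $\sigma_ex_ix_j=|x_ix_j|$ on $F$.

Fix a component $K$ of $([n],F)$ and let $M=\max_{i\in K}|x_i|$. If $M=0$, any choice of $v$ on $K$ will do. Otherwise put $a_i=|x_i|/M$, and let $v_i$ be the smallest grid value that is at least $a_i$. Then $\max_Kv_i=1$ and $0\le\sqrt{v_i}-\sqrt{a_i}\le1/q$. For an edge $e=ij\in F$ in $K$, name the ends so that $a_i/v_i\le a_j/v_j\le1$. Then
$$
H_{e,v}\bullet xx^T=\frac{M^2v_iv_j}2\Big(\frac{a_j}{v_j}-\frac{a_i}{v_i}\Big)^2
\le\frac{(v_i-a_i)^2}{2v_i}
\le\frac{(\sqrt{v_i}+\sqrt{a_i})^2}{2q^2v_i}\le\frac2{q^2}\le\varepsilon .
$$
Thus $xx^T\in C_{F,v}$. ∎

### 3.3 The lower bound

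We use the midpoint method of Lubin, Vielma and Zadik [15]. No member of an $\varepsilon$-exact family can contain two of the matrices $xx^T$ given by the next proposition.

**Proposition 3.4.** *Let $0<\varepsilon<1/20$. There is a set of at least $Z_\Sigma(1/(18\sqrt\varepsilon))$ points of $[-1,1]^n$ such that, for any two distinct points $x,x'$ of the set, $\frac12(xx^T+x'x'^T)$ is not $\varepsilon$-roundable.*

*Proof.* Let $\delta=9\sqrt\varepsilon$ and $A=\{1,1-\delta,1-2\delta,\dots\}\cap[\frac12,1]$, so that $|A|\ge1/(2\delta)$. For each $F\in\mathcal F$, fix a vector $s$ with $F(s)=F$, a spanning forest of $([n],F)$, and a root in each tree. Take all points $x_i=s_ia_i$ with $a_i=1$ at the roots and $a_i\in A$ elsewhere. This gives $|A|^{\operatorname{rk}F}$ points for each $F$.

Let two distinct points come from $(F,s,a)$ and $(F',s',a')$, and let $X$ be the midpoint matrix. Suppose that $z$ rounds $X$ as in (2). Put $g_{ij}=\sqrt{X_{ii}X_{jj}}\le1$. Since $X_{ii}\ge\frac14$, we have $z_i^2\ge(1-4\varepsilon)X_{ii}>0$, and therefore $|z_iz_j|\ge g_{ij}-4\varepsilon$. Consequently
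$$
g_{ij}-\sigma_eX_{ij}\le5\varepsilon\qquad\text{for all }e=ij\in F(\operatorname{sign}z).\tag{5}
$$

By the Cauchy–Schwarz inequality, $g_{ij}\ge\frac12(a_ia_j+a_i'a_j')$. So if $s$ or $s'$ satisfies $e$, the left side of (5) is at least $\frac14>5\varepsilon$. It follows that $F(\operatorname{sign}z)\subseteq F\cap F'$. Minimality now gives $F=F'=F(\operatorname{sign}z)$, and hence $s=s'$.

The vectors $a\neq a'$ agree at the roots. Some forest edge $e=ij$ therefore has $a_i=a_i'$ and $|a_j-a_j'|\ge\delta$. For this edge,
$$
g_{ij}-\sigma_eX_{ij}=a_i\Bigg(\sqrt{\frac{a_j^2+a_j'^2}2}-\frac{a_j+a_j'}2\Bigg)\ge\frac12\cdot\frac{\delta^2/4}2=\frac{81}{16}\varepsilon,
$$
which contradicts (5). ∎

**Corollary 3.5.** *Let $0<\varepsilon<1/20$. Consider mixed-integer convex formulations whose projection onto $\mathbb S^n$ contains every $xx^T$, $x\in[-1,1]^n$, and consists of $\varepsilon$-roundable matrices. The least number $d$ of integer variables satisfies*
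$$
\log_2Z_\Sigma\big(1/(18\sqrt\varepsilon)\big)\le d\le\big\lceil\log_2Z_\Sigma(5/\sqrt\varepsilon)\big\rceil .
$$

*Proof.* Choose a lift of each matrix $xx^T$ from Proposition 3.4. Two lifts whose integer parts agree modulo $2$ would have a feasible midpoint, which gives the lower bound. For the upper bound, label the sets (3) by distinct binary vectors, take the convex hull of the labelled sets, and require the label to be integral. ∎

### 3.4 An approximation scheme

Let FEAS be the following problem. The input consists of a pattern $\Sigma$, rational constraints conforming to it, and a rational $\varepsilon\in(0,1]$. Its bit length is $L$. The task is to return an $\varepsilon$-feasible point of $[-1,1]^n$, or to state correctly that this cube contains no feasible point. An objective is handled as one more constraint, by bisection on its value.

**Theorem 3.6.** *FEAS can be solved in time*
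$$
Z_\Sigma(10/\sqrt\varepsilon)\operatorname{poly}(L)\le(10n^2/\sqrt\varepsilon)^{\rho}\operatorname{poly}(L).
$$

*Proof.* Discard or decide the constraints with $Q^p=O$, and scale the others so that $\|Q^p\|_1=1$. List the sets (3) for accuracy $\varepsilon/4$, using Lemma 2.2(c).

For each set, minimize over $\{X\succeq O: X_{ii}\le1\}$ the largest violation among its cuts and the constraints $Q^p\bullet X\le b_p$. The ellipsoid method does this to within $\varepsilon/4$ in polynomial time [9].

If the cube contains a feasible point, some run returns an $X$ with violation at most $\varepsilon/4$. For any such $X$, the point (4) is $\frac34\varepsilon$-feasible, and a close rational approximation in the cube is $\varepsilon$-feasible. If no run returns such an $X$, we report infeasibility. The second bound follows from Lemma 2.2(b). ∎

## 4 Optimality among all algorithms

### 4.1 Main result

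Theorem 3.2 concerns families of relaxations chosen from the pattern alone. We now allow any algorithm. A class of patterns is *constructible* if, given $n$, a member with at least $n$ vertices can be computed in time $\operatorname{poly}(n)$. The odd cycles form such a class. So does any fixed pattern padded with arbitrarily many isolated vertices.

We use three hypotheses. The first is $\mathrm P\ne\mathrm{NP}$. The second is $\mathrm{FPT}\ne\mathrm W[1]$, which says that $k$-Clique on $N$ vertices cannot be decided in time $f(k)N^{O(1)}$ with $f$ computable [6]. The third is the strong exponential time hypothesis (SETH) [12]. It says that for each $\alpha<1$ there is $\omega$ such that $\omega$-SAT on $\nu$ variables cannot be decided in time $O(2^{\alpha\nu})$.

**Theorem 4.1.** *Consider FEAS restricted to a class $\mathcal S$ of sign patterns.*

(a) *Let $\mathcal S$ be constructible, with no balanced member. If $\mathrm P\ne\mathrm{NP}$, there is no algorithm with running time $\operatorname{poly}(L)$.*

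(b) *Let $\mathcal S$ be recursively enumerable. If $\mathrm{FPT}\ne\mathrm W[1]$, there is an algorithm with running time $\operatorname{poly}(L,1/\varepsilon)$ if and only if $\rho$ is bounded on $\mathcal S$.*

(c) *Let $\mathcal S$ be constructible, and let all its members have the same value $\rho\ge1$. There is an algorithm with running time $\varepsilon^{-\rho/2}\operatorname{poly}(L)$. Under SETH, there is none with running time $\varepsilon^{-\gamma}\operatorname{poly}(L)$ for any $\gamma<\rho/2$.*

The algorithms are those of Theorem 3.6. In the reductions below, the redundant constraints $\sigma_ex_ix_j\le1$ can be added so that every edge of $\Sigma$ occurs in the data.

### 4.2 Storing digits on a frustrated edge

Pardalos and Vavasis [17] and Matsui [16] showed that one concave condition on a polytope can force many variables to be integral. We need a version of this idea that tolerates errors and stores nearly $\frac12\log_2(1/\varepsilon)$ bits per condition.

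Let $D=2^g$ with $g\ge1$, and let $B=4D$. Consider vectors $\xi=(\lambda^l_d,\tau^l_d)$, where $0\le l\le k$ and $0\le d<D$. Define the linear forms
$$
\alpha_l=\sum_dd\lambda^l_d,\qquad\beta_l=\sum_d\tau^l_d,\qquad\theta_l=\frac{\alpha_l+\beta_l}B,\qquad\theta_{k+1}=0,
$$
$$
\mu=\sum_{l=0}^kB^{-2(l+1)}\sum_d\big(d^2\lambda^l_d+2d\tau^l_d\big),
$$
and the linear system
$$
\sum_d\lambda^l_d=1,\qquad0\le\tau^l_d\le\tfrac14\lambda^l_d,\qquad\beta_l=\theta_{l+1}\qquad(0\le l\le k).\tag{6}
$$

**Lemma 4.2.**

(a) *For any digits $d_0,\dots,d_k\in\{0,\dots,D-1\}$, system (6) has a solution with $\lambda^l=\mathbf e_{d_l}$, $\mu=\theta_0^2$ and $d_0\le B\theta_0<d_0+1$.*

(b) *Suppose that $\xi$ violates each relation of (6) by at most $\eta\le1$, and that $\mu\le\theta_0^2+\eta$. Then there are digits $d_l$ with $\|\lambda^l-\mathbf e_{d_l}\|_1=O(B^{2k}\eta)$ for all $l$. The implied constant depends only on $D$.*

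*Proof.* Put
$$
h(\lambda^l,\tau^l)=\sum_d(d^2\lambda^l_d+2d\tau^l_d)-\alpha_l^2-2\alpha_l\beta_l .
$$
Telescoping gives $\theta_0^2=\sum_lB^{-2(l+1)}\big((\alpha_l+\beta_l)^2-\theta_{l+1}^2\big)$. Hence every $\xi$ satisfies
$$
\mu-\theta_0^2=\sum_{l=0}^kB^{-2(l+1)}\big(h(\lambda^l,\tau^l)+\theta_{l+1}^2-\beta_l^2\big).\tag{7}
$$

(a) For $l=k,\dots,0$, set $\lambda^l=\mathbf e_{d_l}$ and $\tau^l=\theta_{l+1}\mathbf e_{d_l}$. By induction, $\theta_l=(d_l+\theta_{l+1})/B\in[0,\frac14)$. So (6) holds, and every term of (7) vanishes.

(b) Let $\Delta$ be the polytope $\{(\lambda,\tau):\sum_d\lambda_d=1,\ 0\le\tau_d\le\lambda_d/4\}$, which depends only on $D$. On $\Delta$,
$$
\begin{aligned}
h(\lambda,\tau)&=\sum_{d<d'}\Big[(d'-d)^2\lambda_d\lambda_{d'}+2(d'-d)(\lambda_d\tau_{d'}-\lambda_{d'}\tau_d)\Big]\\
&\ge\frac12\sum_{d<d'}\lambda_d\lambda_{d'}=\frac14\Big(1-\sum_d\lambda_d^2\Big)\ge\frac14\big(1-\max_d\lambda_d\big).
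\end{aligned}
$$
By Hoffman's bound [11], the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its constraints. So each $(\lambda^l,\tau^l)$ is within $O(\eta)$ of a point $(\bar\lambda^l,\bar\tau^l)\in\Delta$. In particular, all variables are $O(1)$.

It follows that $h(\lambda^l,\tau^l)=h(\bar\lambda^l,\bar\tau^l)+O(\eta)$ and $\theta_{l+1}^2-\beta_l^2=O(\eta)$. The weights in (7) sum to less than $1$, so
$$
\sum_lB^{-2(l+1)}\big(1-\max_d\bar\lambda^l_d\big)=O(\eta).
$$
All terms are nonnegative. Take $d_l$ to maximize $\bar\lambda^l_d$, and note that $\|\bar\lambda^l-\mathbf e_{d_l}\|_1=2(1-\bar\lambda^l_{d_l})$. ∎

**Lemma 4.3.** *For fixed $g$ and $\omega$ there is a rational $c>0$ with the following property. Suppose we are given a pattern $\Sigma$, a minimal vector $s$, a forest $F_0\subseteq F(s)$ with $r$ edges, and $k\geq1$ with $n\ge2r(1+D(k+1))$. From an $\omega$-SAT formula on $grk$ variables, one can construct in polynomial time constraints conforming to $\Sigma$ such that:*

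- *if the formula is satisfiable, $[-1,1]^n$ contains a feasible point;*
- *if it is not, $[-1,1]^n$ contains no $\varepsilon$-feasible point for $\varepsilon=cB^{-2k}$.*

*Proof.* Write $u_v=x_v^2$. All linear constraints in $u$ conform to $\Sigma$. First impose
$$
u_v\ge\tfrac19\quad(v\in[n]),\qquad\sigma_ex_ix_j\le-\tfrac19\quad(e=ij\notin F(s)).\tag{8}
$$

Root the trees of $F_0$. For each $e\in F_0$, reserve its own $2D(k+1)$ vertices not met by $F_0$. Let $\xi^e$ be the vector of the quantities $2u_v-1$ at those vertices. If $e$ has parent $i$ and child $j$, require $\xi^e$ to satisfy (6) with the right-hand side $1$ replaced by $u_i$, and require
$$
u_j=\tfrac14u_i+4\theta_0(\xi^e)+16\mu(\xi^e),\qquad\sigma_ex_ix_j\le\tfrac12u_i+4\theta_0(\xi^e).\tag{9}
$$

Split the Boolean variables into groups of size $g$, indexed by the pairs $(e,l)$ with $e\in F_0$ and $1\le l\le k$. Identify the assignments of a group with the $D$ digits. The *value* of a literal in group $(e,l)$ is the sum of the entries $\lambda^l_d$ of $\xi^e$ over the digits $d$ that make it true. For each clause, require the values of its literals to sum to at least $\frac19$.

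*Suppose the formula is satisfiable.* We construct $x_v=s_va_v$ with $a_v\in[\frac13,1]$. Put $a_v=1$ at the roots and at unused vertices, and proceed down each tree. For an edge $e$ with parent $i$ and child $j$, take $d_1,\dots,d_k$ from a satisfying assignment. Take $d_0=0$ if $a_i\ge\frac23$, and $d_0=D/2$ otherwise. With $\xi$ from Lemma 4.2(a), set
$$
\xi^e=u_i\xi,\qquad a_j=\big(\tfrac12+4\theta_0(\xi)\big)a_i .
$$
The factor in parentheses lies in $[\frac12,1)$ in the first case and in $[1,\frac32)$ in the second. Thus $a_j\in[\frac13,1]$. The entries of $\xi^e$ lie in $[0,1]$, so reserved vertices have $u_v\in[\frac12,1]$.

Now (8) holds, and both relations in (9) hold with equality because $\mu(\xi)=\theta_0(\xi)^2$. A true literal has value $u_i\ge\frac19$ and a false one has value $0$. So $x$ is feasible.

*Suppose $x\in[-1,1]^n$ is $\varepsilon$-feasible.* Implied constants now depend only on $g$ and $\omega$. Every constraint matrix has $\|Q\|_1=O(1)$, so every violation is $O(\varepsilon)$. For small $c$, (8) gives $u_v\ge\frac1{10}$ and $F(\operatorname{sign}x)\subseteq F(s)$. By minimality these two sets are equal, so $\sigma_ex_ix_j=\sqrt{u_iu_j}$ on $F_0$.

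Fix $e\in F_0$ and put $\xi=\xi^e/u_i$. This vector has bounded entries and satisfies (6) within $O(\varepsilon)$. Divide (9) by $u_i$ and square the inequality. This gives
$$
\tfrac14+4\theta_0(\xi)+16\mu(\xi)\le\big(\tfrac12+4\theta_0(\xi)\big)^2+O(\varepsilon),
$$
that is, $\mu(\xi)\le\theta_0(\xi)^2+O(\varepsilon)$.

Lemma 4.2(b) now supplies digits, and hence a truth assignment, under which every false literal has value $O(B^{2k}\varepsilon)=O(c)$. For small $c$, a clause with only false literals cannot reach $\frac19-O(\varepsilon)$. So the assignment satisfies the formula. ∎

### 4.3 Proof of Theorem 4.1

(a) Given a 3-SAT formula on $k$ variables, construct a member of $\mathcal S$ with at least $4k+6$ vertices and find a minimal $s$. The set $F(s)$ is nonempty. Apply Lemma 4.3 with $g=r=1$. The resulting $\varepsilon$ has $O(k)$ bits, so a $\operatorname{poly}(L)$ algorithm would decide 3-SAT in polynomial time.

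(c) Let $0<\gamma<\rho/2$, and choose $g$ so that $\alpha=(2\gamma/\rho)(1+2/g)<1$. Pad an $\omega$-SAT formula so that it has $\nu=g\rho k$ variables. Construct a large enough member of $\mathcal S$. By Lemma 2.2(b) and (c), a minimal $s$ with $\operatorname{rk}F(s)=\rho$ can be found in polynomial time.

Apply Lemma 4.3 with $r=\rho$. Then
$$
\varepsilon^{-\gamma}=O\big(2^{2\gamma(g+2)k}\big)=O(2^{\alpha\nu}).
$$
The assumed algorithm decides the formula in time $2^{\alpha\nu}\operatorname{poly}(\nu)$. Since $\alpha$ does not depend on $\omega$, this contradicts SETH.

(b) Suppose that $\rho$ is unbounded on $\mathcal S$. We reduce from $k$-Clique on a graph with vertex set $\{0,\dots,N\}$. Enumerate $\mathcal S$ until a pattern with $\rho\ge2k$ appears. Find a minimal $s$ and a rooted forest in $F(s)$ with at least $2k$ edges. The time for this is a computable function of $k$.

Choose $k$ nonroot vertices $j_1,\dots,j_k$ whose depths have the same parity. None of their parents $i_1,\dots,i_k$ is among them. Write $u_h=x_{j_h}^2$ and $t_h=\sigma_ex_{i_h}x_{j_h}$, where $e$ is the forest edge $i_hj_h$. Put $\delta=1/(2N)$ and $\pi_a=\frac12+a\delta$.

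Impose $u_h\ge\frac14$ for all $h$, $x_v^2=1$ at all other vertices, and $\sigma_ex_ix_j\le-\frac14$ for $e\notin F(s)$. Also impose
$$
u_h-(\pi_a+\pi_{a+1})t_h+\pi_a\pi_{a+1}\ge0\qquad(h\in[k],\ 0\le a<N),\tag{10}
$$
$$
(u_h-2\pi_at_h+\pi_a^2)+(u_{h'}-2\pi_{a'}t_{h'}+\pi_{a'}^2)\ge\delta^2,\tag{11}
$$
where (11) is required for all $h\ne h'$ and all equal or nonadjacent $a,a'$. In "$\le$" form every $t_h$ has a nonnegative coefficient, so all constraints conform to $\Sigma$.

A clique $a_1,\dots,a_k$ gives a feasible point with signs $s$ and $|x_{j_h}|=\pi_{a_h}$.

Conversely, let $x\in[-1,1]^n$ be $\varepsilon$-feasible with $\varepsilon=c\delta^2$, where $c$ is a small absolute constant. As before, $F(\operatorname{sign}x)=F(s)$. Thus $t_h=|x_{j_h}|+O(\varepsilon)$, and (10) gives
$$
(|x_{j_h}|-\pi_a)(|x_{j_h}|-\pi_{a+1})\ge-O(\varepsilon).
$$
Since $\frac12-O(\varepsilon)\le|x_{j_h}|\le1$, each $|x_{j_h}|$ is within $\delta/4$ of some $\pi_{a_h}$. If $a_h$ and $a_{h'}$ were equal or nonadjacent, the corresponding left side of (11) would be at most $\delta^2/8+O(\varepsilon)$, which is impossible. So $a_1,\dots,a_k$ is a clique.

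A $\operatorname{poly}(L,1/\varepsilon)$ algorithm would therefore decide $k$-Clique in time $f(k)N^{O(1)}$. ∎

## 5 Sign-indefinite QCQPs

So far, each sign-indefinite entry has counted as an odd cycle. The edge test removes this cost on bipartite graphs. We now show how to remove it away from the odd cycles of a general graph.

### 5.1 An edge test for nonbipartite structures

In this subsection the data need not conform to $\Sigma$.

**Assumption 5.1.** There is a set $U$ of vertices lying on no odd cycle of $\Sigma$ such that:

(i) some nonnegative combination $S$ of $Q^0,\dots,Q^m$ has $S[U]\succ O$;

(ii) every nonnegative combination $S$ with $S[U]\succeq O$ conforms to $\Sigma$.

Like (1), condition (ii) amounts to semidefinite feasibility problems, one for each forbidden sign of an entry. For $U=\emptyset$, the assumption says that the data conform to $\Sigma$.

**Theorem 5.2.** *Under Assumption 5.1, for every $X$ in one of the sets (3) there is $x\in\mathbb R^n$ with*
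$$
x^TQ^px\le Q^p\bullet X+\varepsilon\|Q^p\|_1\qquad(p=0,\dots,m).
$$
*Thus, if the feasible set of (P) lies in $[-1,1]^n$, then $Z_\Sigma(5/\sqrt\varepsilon)$ SDP relaxations still suffice for accuracy $\varepsilon$.*

*Proof.* Let $X\in C_{F,v}$ with $F=F(s)$, and let $\tilde x$ be the point (4). Obtain $X'$ from $X$ by resetting $X_{ij}=X_{ji}$ to $\tilde x_i\tilde x_j$ for each edge $ij\in F$. On such an edge $\sqrt{X_{ii}X_{jj}}-\varepsilon\le\sigma_eX_{ij}\le\sqrt{X_{ii}X_{jj}}$, so each entry changes by at most $\varepsilon$. Moreover, $\tilde x$ and $X'$ satisfy (2) with zero error. Hence
$$
\tilde x^TS\tilde x\le S\bullet X'\quad\text{for every conforming }S.\tag{12}
$$
It suffices to find $x$ with $x^TQ^px\le c_p:=Q^p\bullet X'$ for all $p$.

Let $T$ have columns indexed by $\{0\}\cup U$. Column $0$ is $\tilde x$ with its coordinates in $U$ set to zero, and column $i\in U$ is $s_i\mathbf e_i$. Put $A^p=T^TQ^pT$, and let $J$ be the all-ones matrix. For $0<\eta\le1$, consider
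$$
\min\{-J\bullet W:\ A^p\bullet W\le c_p+\eta\ (0\le p\le m),\ W_{00}=1,\ W\succeq O\}.\tag{13}
$$

We claim that the linear inequalities of (13) can be satisfied strictly. Otherwise, separation gives $y\ge0$ with $\sum_py_p=1$ such that $S=\sum_py_pQ^p$ satisfies
$$
(T^TST)\bullet W\ge S\bullet X'+\eta\quad\text{for all }W\succeq O\text{ with }W_{00}=1 .
$$
The left side is bounded below, so $S[U]\succeq O$, and $S$ conforms by (ii). Take $W=ww^T$ with $w_0=1$ and $w_i=|\tilde x_i|$. Then $Tw=\tilde x$, which contradicts (12). This proves the claim. Moving a strict solution slightly toward the identity shows that (13) has a Slater point.

By (i), a nonnegative combination of the $A^p$ and $\mathbf e_0\mathbf e_0^T$ is positive definite. So the feasible sets of (13) are compact and bounded uniformly in $\eta$. Strong duality gives an optimal $W$ and multipliers $y\ge0$, $\nu\in\mathbb R$ with
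$$
M=T^TST+\nu\mathbf e_0\mathbf e_0^T-J\succeq O,\qquad MW=O,\qquad S=\sum_py_pQ^p .
$$

We finish with the dual rank argument of [2]. Since $M[U]\succeq O$, we have $S[U]\succeq O$, so $S$ conforms to $\Sigma$. By Lemma 2.2(a), $s$ satisfies every edge meeting $U$. The off-diagonal entries of $T^TST$ are therefore nonpositive, and those of $M$ are negative.

By the Perron–Frobenius theorem, the least eigenvalue of $M$ is simple. Hence $W=ww^T$ for some $w$. Let $\eta\to0$, take a limit point $w$, and put $x=Tw$. ∎

If $\Sigma$ is balanced and $U=[n]$, then $X'=X$, and the proof applies to every $X\succeq O$ with no error. This recovers Theorem 2.1 whenever some nonnegative combination of the data is positive definite. Indeed, (1) gives (ii) when $Q^0$ has positive weight. The remaining case follows by adding a small multiple of a dual feasible $S(y)$ and passing to the limit.

### 5.2 One triangle makes the original test vacuous

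One might hope to keep $U=[n]$ on nonbipartite graphs. The next result rules this out.

**Proposition 5.3.** *Let (P) be any QCQP with sparsity graph $G$ and feasible set in $[-1,1]^n$. With three more variables, one can construct in polynomial time an equivalent QCQP that passes the edge test (1) and has a strictly feasible dual. Its graph is the disjoint union of $G$ and a triangle.*

*Proof.* Let $R$ be $(n+3)I$ plus the adjacency matrix of the new graph, so that $R\succ O$. Choose $M>3(n+3)\max_{p,i,j}|Q^p_{ij}|$, and consider
$$
\begin{aligned}
\min\ &x^TQ^0x-Mz_1^2\\
\text{s.t. }&x^TQ^px-Mz_1^2\le b_p-M\quad(p\in[m]),\\
&z_1^2=z_2^2=z_3^2,\qquad z_iz_j\le1\quad(i<j),\qquad(x,z)^TR(x,z)\le\|R\|_1 .
\end{aligned}
$$
Two of the $z_i$ have a nonnegative product, so $z_1^2\le1$. Every feasible $(x,z)$ therefore gives a feasible point of (P), and its cost is at least $x^TQ^0x-M$. Conversely, $z=(1,1,1)$ extends every feasible $x$ at exactly that cost. The dual is strictly feasible because $R\succ O$.

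Let $y$ be dual feasible, let $y_R$ be the multiplier of the last constraint, and put $Y=1+\sum_{p\in[m]}y_p$. The trace of the $z$-block of $S(y)$ is $3(n+3)y_R-MY$, and it is nonnegative. Thus $y_R>Y\max|Q^p_{ij}|$.

On an edge of $G$, the entry of $S(y)$ is at least $y_R-Y\max|Q^p_{ij}|>0$. On an edge of the triangle, it is at least $y_R>0$. ∎

For instance, 3-SAT is a QCQP on a perfect matching: impose $x_i^2=1$, and write each clause as a linear inequality in the products $x_{2i-1}x_{2i}$. Here one can take $M=O(n)$, and an $\varepsilon$-feasible point of the new problem has $z_1^2\le1+O(\varepsilon)$. So problems that pass (1) on a graph with a single cycle remain NP-hard at an accuracy of order $1/n$. Nonnegative data on the same graph have $\rho=1$.

## 6 Examples

Every cycle lies in one block of the graph, and rank is additive over blocks. Hence $Z_\Sigma$ is the product of the polynomials of the blocks, and balanced blocks contribute the factor $1$. In the table, all edges are positive except in the last row.

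| Pattern | $Z(t)$ | Exponent of $1/\varepsilon$ |
|---|---|---|
| Bipartite graph | $1$ | $0$ |
| $G_1$ of Example 1.1 | $3t$ | $1/2$ |
| Odd cycle of length $\ell$, with any bipartite blocks attached | $\ell t$ | $1/2$ |
| Chain of $\ell$ four-cycles glued at opposite vertices, closed by one edge | $t+4\ell t^2$ | $1$ |
| $G_2$ of Example 1.1 | $t+2^kt^k$ | $k/2$ |
| $K_n$, $n\ge2$ | $(2^{n-1}-1)t^{n-2}$ | $(n-2)/2$ |
| Tree with both signs on every edge | $(2t)^{n-1}$ | $(n-1)/2$ |

In $G_2$ and in the closed chain, every odd cycle uses the added edge. A member of $\mathcal F$ is therefore either that edge or a minimal cut between its ends in the rest of the graph. In $G_2$, such a cut takes one edge from each of the $k$ paths of length two, so it has rank $k$. In the chain, it takes one edge from each side of a single four-cycle. In $K_n$, a member of $\mathcal F$ consists of the two cliques of a nontrivial bipartition.

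To illustrate Theorem 5.2, let $\Sigma$ be a positive triangle on $\{1,2,3\}$ with $k$ further vertices joined positively to vertex $1$. Let $U$ be the set of these $k$ vertices. Take data on this graph that are nonnegative on the edges of the triangle, satisfy Assumption 5.1(i), and have $Q^p_{1j}\ge Q^p_{jj}$ for all $p$ and all $j\in U$.

Then $S[U]\succeq O$ implies $S_{1j}\ge S_{jj}\ge0$, so Assumption 5.1(ii) holds. All $k$ entries $Q^p_{1j}$ may be sign-indefinite, in which case the pattern of the data has exponent $(k+1)/2$. The modified test lowers the exponent to $1/2$.

## 7 Concluding remarks

Exactness on bipartite graphs is the case $Z=1$ of a formula valid for every sign pattern. The cost of odd cycles is set by the largest rank of a minimal edge set that meets them all. This one number gives the exponent for convex relaxations, the leading term in the number of integer variables for a fixed pattern, and, under SETH, the exponent for arbitrary algorithms.

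The lower bounds are worst-case statements about a pattern, and particular data can be much easier, as Theorem 5.2 shows. Theorem 4.1(c) settles the dependence on $\varepsilon$, but it does not determine the best dependence on $n$. It also remains open whether a tractable dual test can allow sign-indefinite entries on the odd cycles themselves without raising the exponent.

## References

[1] G. Azuma, M. Fukuda, S. Kim, M. Yamashita. Exact SDP relaxations of quadratically constrained quadratic programs with forest structures. *J. Global Optim.* 82, 2022.

[2] G. Azuma, M. Fukuda, S. Kim, M. Yamashita. Exact SDP relaxations for quadratic programs with bipartite graph structures. *J. Global Optim.* 86, 2023.

[3] B. Beach, R. Hildebrand, J. Huchette. Compact mixed-integer programming formulations in quadratic optimization. arXiv:2011.08823.

[4] D. Bienstock, G. Muñoz. LP formulations for polynomial optimization problems. *SIAM J. Optim.* 28, 2018.

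[5] A. Conte, T. Uno. New polynomial delay bounds for maximal subgraph enumeration by proximity search. *Proc. STOC*, 2019.

[6] R. G. Downey, M. R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoret. Comput. Sci.* 141, 1995.

[7] Y. Faenza, G. Muñoz, S. Pokutta. New limits of treewidth-based tractability in optimization. arXiv:1807.02551.

[8] M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* 54, 2007.

[9] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[10] F. Harary. On the notion of balance of a signed graph. *Michigan Math. J.* 2, 1953.

[11] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.

[12] R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *J. Comput. System Sci.* 62, 2001.

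[13] S. Kim, M. Kojima. Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. *Comput. Optim. Appl.* 26, 2003.

[14] M. Kojima, S. Kim, N. Arima. Local-to-global exactness of SDP relaxations for sparse QCQPs. arXiv:2606.21823, 2026.

[15] M. Lubin, J. P. Vielma, I. Zadik. Mixed-integer convex representability. *Math. Oper. Res.* 47, 2022.

[16] T. Matsui. NP-hardness of linear multiplicative programming and related problems. *J. Global Optim.* 9, 1996.

[17] P. M. Pardalos, S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optim.* 1, 1991.

[18] S. Sojoudi, J. Lavaei. Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure. *SIAM J. Optim.* 24, 2014.

[19] S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. *Math. Program.* 57, 1992.
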